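# Exact Stability and Convergence Factors of Delayed Distributed Algorithms over Random Lifts of Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-size and delay bounds for distributed optimization over directed networks are usually only sufficient, because heterogeneous delays prevent a decomposition into modes. This paper gives the exact answer for a family of large sparse random networks. The agents belong to finitely many classes, every link type has a fixed delay, and every type is wired by an independent uniformly random permutation. The network is thus a random lift of a fixed base network, which is assumed strongly connected and not a cycle.

We consider linear iterations whose coefficients depend only on the class and the link type, with link matrices that are invertible or occur in proportional parallel groups. The class averages follow the base network. We prove that the spectral radius of all the other modes converges in probability to an explicit number $r$. For delays at most $\overline\tau$, this number lies between its delay-free value $r_0$ and $r_0^{1/(1+\overline\tau)}$. With the coefficients held fixed, delays therefore neither destabilize nor stabilize these modes in the limit.

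This gives the limiting convergence factor of delayed ratio consensus, and a sharp stability test for DTAC-ADDOPT on quadratic costs with one Hessian per class. The upper bound follows from known strong convergence results. The new part is the matching lower bound.

**Highlights**

- An exact limit for the spectral radius of delayed iterations with signed matrix weights on random lifts, under a branching condition.
- A closed-form step-size threshold for the disagreement modes of delayed gradient tracking on random regular digraphs with equal link weights and a common Hessian.

## 1. Introduction

Distributed optimization algorithms run over networks whose links are often one-directional and have unequal latencies. A designer needs to know how much delay an algorithm tolerates and how much speed the delay costs. The answer is encoded in the spectrum of a large, non-normal, delay-augmented matrix. Norm estimates for this matrix give safe parameters, but they do not show where convergence is lost. This paper locates that boundary for large randomly wired networks.

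### 1.1. Problem and Contributions

The agents seek the minimizer of

$$F(\mathbf z)=\sum_v f_v(\mathbf z),\qquad \mathbf z\in\mathbb R^m, \tag{1}$$

where agent $v$ knows only $f_v$. ADD-OPT [2] solves (1) over digraphs by gradient tracking and ratio consensus. Its versions for fixed heterogeneous delays, DTAC-ADDOPT [1] and the method of [3], use the augmented consensus matrix of [5]. Asynchronous gradient tracking is studied in [4]. These works give sufficient conditions on the step size.

Exact worst-case rates are available for some delay-free tracking methods [6]. The master stability function [7] gives exact tests for identical agents coupled through a single matrix. With several delay values there are several noncommuting coupling matrices, and that reduction does not apply.

Doostmohammadian, Kasagatta Ramesh and Aghasi [1] leave two questions open:

1. How is the convergence factor $\sigma$ of delayed consensus related to the delay-free factor $\sigma_1$?
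2. At what delay does their algorithm stop converging?

Their analysis uses the inequality

$$\rho(\overline A)\le\rho(A)^{1/(1+\overline\tau)} \tag{2}$$

between a stable matrix $A$ and its augmentation $\overline A$, and infers $\sigma\le\sigma_1^{1/(1+\overline\tau)}$. Inequality (2) fails for signed matrices. The matrix $\begin{pmatrix}2&-2\\2&-2\end{pmatrix}$ is nilpotent, but delaying its off-diagonal entries by one step gives the characteristic equation $(\lambda-2/\lambda)^2=0$. The bound on $\sigma$ also fails (Section 5.1).

We answer both questions for large random lifts, under Assumptions 1 and 2 below and, for the second question, for quadratic costs with one Hessian per class.

- **Exact factor.** The spectrum consists of a fixed number of *collective modes*, which are those of the base network, and a growing number of *disagreement modes*. Theorem 1 identifies the limit of the spectral radius of the latter.
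- **Effect of delays.** Theorem 2 shows that this limit does obey (2), even for signed matrix weights, and also obeys a converse.
- **Consequences.** Corollary 1 gives the limit of $\sigma$. Corollary 2 gives a stability test for DTAC-ADDOPT that is necessary and sufficient apart from the boundary case. The size of the test is independent of the number of agents per class.

The difficult direction is the lower bound. The norm of a non-normal matrix does not bound its spectral radius from below. There is also no deterministic lower bound for digraphs, since all nontrivial eigenvalues of a de Bruijn digraph vanish.

Second-moment stability criteria for random digraphs were predicted by the cavity method [8]. For scalar delay-free models, upper bounds are proved in [9, 10]. The closest results are those of Coste and Zhu [11] on the spectral edge of sparse directed Erdős–Rényi graphs, and of Bordenave and Zhu [12] on a second-eigenvalue lower bound for the directed configuration model. We claim no novelty for delay-free regular digraphs with equal scalar weights. To our knowledge, the lower bound with signed matrix weights, unequal agent dynamics and heterogeneous delays is new.

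Several tools are borrowed. The upper bound rests on the strong convergence theorem of Bordenave and Collins [13], in the quantitative form of [14]. Resolvent estimates by edge switching are familiar from random regular graphs [16]. The anti-concentration step uses Stein's exchangeable pairs [17]. Evaluating a pencil at its own conjugate coefficients, as in Lemma 2(c), is a device from noncommutative function theory [18].

### 1.2. Applications

**Delayed ratio consensus.** The mixing of the weights in [1, 3, 5] is a scalar iteration of the type studied here.

**Distributed least squares.** DTAC-ADDOPT is covered when the agents of a class share a positive definite Hessian. Their observations may differ arbitrarily.

**Other linear protocols.** Take one class of agents with at least two link types, and let each agent receive a weighted sum of its neighbors' delayed outputs. Then the assumptions hold whatever linear dynamics the agents run.

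### 1.3. Paper Organization

Section 2 defines the model. Section 3 states the main theorem and derives its consequences. Section 4 proves it. Section 5 works out examples in closed form, and Section 6 concludes.

### 1.4. Notations

| Symbol | Description |
|---|---|
| $n$, $d$, $N$ | numbers of classes, link types, and agents per class |
| $j(e)$, $i(e)$, $\tau_e$ | sending class, receiving class and delay of link type $e$ |
| $\pi_e$, $P_e$ | random permutation and its matrix, with $(P_e)_{\pi_e(a),a}=1$ |
| $\rho(\cdot)$, $\Vert\cdot\Vert$ | spectral radius and operator norm |
| $\otimes$ | Kronecker product |
| $\rho_N$, $r$ | spectral radius of the disagreement modes and its limit |

From here on, a bar denotes entrywise complex conjugation, except in the delay bound $\overline\tau$.

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

The *base network* is a directed multigraph on the classes $1,\dots,n$, with link types $e=1,\dots,d$. Loops and parallel links are allowed. Type $e$ has a fixed delay $\tau_e\in\{0,\dots,\overline\tau\}$.

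**Assumption 1.** The base network is strongly connected and $d>n$, so it is not a single directed cycle.

Let $\pi_1,\dots,\pi_d$ be independent uniform permutations of $\{1,\dots,N\}$. The *random lift* [20] has agents $(i,a)$ and, for every $e$ and $a$, a link from $(j(e),a)$ to $(i(e),\pi_e(a))$. The wiring is drawn once and then stays fixed. For $n=1$ this is the permutation model of a random $d$-regular digraph, in which each agent has outgoing delays $\tau_1,\dots,\tau_d$.

### 2.2. Augmented Formulation

The agents have states in $\mathbb C^{q_0}$ and run

$$\xi^{(i,a)}_{k+1}=D_i\,\xi^{(i,a)}_k+\sum_{e:\,i(e)=i}W_e\,\xi^{(j(e),\,\pi_e^{-1}(a))}_{k-\tau_e}. \tag{3}$$

**Assumption 2.** Either every $W_e$ is invertible, or every link type has another type parallel to it whose matrix is a nonzero scalar multiple of its own. The two types may have different delays.

Stacking the last $\overline\tau+1$ states gives the augmented matrix

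$$M_0\otimes I_N+\sum_{e=1}^d M_e\otimes P_e, \tag{4}$$

whose coefficients have size $q=nq_0(\overline\tau+1)$. The matrix $M_0$ applies the $D_i$ and shifts the histories. The matrix $M_e$ reads slot $\tau_e$ of class $j(e)$, applies $W_e$, and writes to slot $0$ of class $i(e)$. The buffer-based augmentation of [5] is another companion form of the same recursion and has the same nonzero eigenvalues.

The matrix (4) preserves $\mathbb C^q\otimes\mathbf 1$ and $\mathbb C^q\otimes\mathbf 1^\perp$. On the first space it acts as for $N=1$, which gives the collective modes. Let $A$ be its restriction to the second space, and put $\rho_N=\rho(A)$.

Let $\rho_D=\max_i\rho(D_i)=\rho(M_0)$. For $|\lambda|>\rho_D$ define

$$F_e(\lambda)=\lambda^{-\tau_e}W_e(\lambda I-D_{j(e)})^{-1},\qquad 
\Gamma_{ij}(\lambda)=\sum_{e:\,j\to i}F_e(\lambda)\otimes\overline{F_e(\lambda)}.$$

Let $s(\lambda)$ be the spectral radius of the block matrix $\Gamma(\lambda)$, and set

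$$r=\inf\{t>\rho_D:\ s(\lambda)<1\text{ for all }|\lambda|\ge t\}. \tag{5}$$

The function $s$ is continuous and vanishes at infinity. Hence, if $r>\rho_D$, its maximum on the circle $|\lambda|=r$ equals $1$.

Write $F_w$ for the product of the $F_e$ along a path $w$. The blocks of $\Gamma^\ell$ are sums of $F_w\otimes\overline{F_w}$, and the squared Frobenius norm of $F_w$ is a fixed linear functional of this product. This gives the first formula below; the second is a definition:

$$s=\lim_{\ell\to\infty}\Big(\sum_{|w|=\ell}\|F_w\|^2\Big)^{1/\ell},\qquad 
s_\infty:=\lim_{\ell\to\infty}\max_{|w|=\ell}\|F_w\|^{2/\ell}. \tag{6}$$

The proof of Theorem 1 uses the two assumptions only through the following branching property.

**Lemma 1.** Under Assumptions 1 and 2, $s(\lambda)\le1$ implies $s_\infty(\lambda)<1$.

*Proof.* Under the second alternative of Assumption 2, group the parallel proportional types. Within a group the $F_e$ are multiples $\phi_eF$ of one matrix, with at least two nonzero $\phi_e$. So there is $\eta>0$ with $\sum|\phi_e|^2\ge(1+\eta)\max|\phi_e|^2$ in every group. Hence $s\ge(1+\eta)s_\infty$.

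Now suppose that the $F_e$ are invertible. Call a family of subspaces $(V_i)$ invariant if $F_eV_{j(e)}\subseteq V_{i(e)}$ for all $e$. By strong connectivity, the members of an invariant family have equal dimension. A maximal chain of invariant families makes all $F_e$ block triangular, with square invertible diagonal blocks. The value of $s_\infty$ is the maximum of its values on these blocks [19], and $s$ is at least its value on each block. It therefore suffices to prove $s_\infty<s$ when there is no nontrivial invariant family.

The map $(X_i)_i\mapsto\big(\sum_{j(e)=j}F_e^*X_{i(e)}F_e\big)_j$ preserves positive semidefinite tuples and has spectral radius $s>0$. By the Perron–Frobenius theorem for cones, it has a nonzero positive semidefinite eigenvector $(X_i)$ with eigenvalue $s$. The kernels of the $X_i$ form an invariant family, so they are zero. In the norms defined by the $X_i$,

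$$\sum_{e:\,j(e)=j}|F_ev|^2=s|v|^2 .$$

Thus $\|F_e\|^2\le s$. By invertibility, the inequality is strict whenever $j(e)$ has a second outgoing link type. By Assumption 1, every path of length $n$ contains such a link. Hence $s_\infty<s$. ∎

## 3. The Main Results

The base network, the delays and the coefficients are fixed, and $N\to\infty$.

**Theorem 1.** Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $\theta>0$ such that

$$\mathbb P\big(|\rho_N-r|>\varepsilon\big)=O(N^{-\theta}).$$

Moreover, with probability $1-O(1/N)$, we have $\|A^k\|=O((r+\varepsilon)^k)$ for all $k$, with a constant independent of $N$.

The proof is given in Section 4. We first derive the consequences.

**Theorem 2.** Let $r_0$ be the value of (5) for the same $D_i$ and $W_e$ with all delays set to zero. Then $r$ lies between $r_0$ and $r_0^{1/(1+\overline\tau)}$. In particular, $r-1$ and $r_0-1$ have the same sign.

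*Proof.* Let $s_0$ and $F^0_w$ be the delay-free quantities. By (6), $s(\lambda)$ lies between $s_0(\lambda)$ and $|\lambda|^{-2\overline\tau}s_0(\lambda)$. We also have

$$|\lambda|^2s_0(\lambda)\le t^2\max_{|\lambda'|=t}s_0(\lambda')\qquad(|\lambda|\ge t>\rho_D). \tag{7}$$

Indeed, take $u>0$ whose product with the right side is less than $1$. Then $\sum_wu^{|w|}\|\lambda^{|w|}F_w^0\|_F^2$ is bounded on $|\lambda|=t$. Its partial sums are subharmonic outside this circle, including at infinity, so the series converges there. This gives $u|\lambda|^2s_0(\lambda)\le1$ and proves (7).

Suppose that $r_0\le1$. By (7), $s_0(\lambda)\le r_0^2/|\lambda|^2$ for $|\lambda|>r_0$. Hence $s(\lambda)<1$ for $|\lambda|>r_0^{1/(1+\overline\tau)}$. The bound $r\ge r_0$ is trivial if $r_0=\rho_D$. Otherwise $s\ge s_0=1$ at some point of modulus $r_0$, which again gives $r\ge r_0$.

Suppose that $r_0>1$. Since $s\le s_0$ outside the unit disk, $r\le r_0$. For $t>\max\{r,1\}$ we have $s_0<t^{2\overline\tau}$ on $|\lambda|=t$, so (7) gives $r_0\le t^{1+\overline\tau}$. Hence $r\ge r_0^{1/(1+\overline\tau)}$. ∎

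For the two corollaries, give class $i$ an undelayed self-weight $c_i>0$ and type $e$ a weight $C_e>0$. The weights are column stochastic: $c_j+\sum_{j(e)=j}C_e=1$. The delayed mixing operator is

$$(\mathcal C\xi)^{(i,a)}_k=c_i\,\xi_k^{(i,a)}+\sum_{e:\,i(e)=i}C_e\,\xi_{k-\tau_e}^{(j(e),\,\pi_e^{-1}(a))}.$$

**Corollary 1.** Let Assumption 1 hold. Let $\sigma$ be the second largest eigenvalue modulus of the augmented consensus matrix on the lift, and $\sigma_c$ its value for $N=1$. Then $\sigma\to\max\{\sigma_c,r\}$ in probability, where $r$ is the unique solution in $(\max_ic_i,\infty)$ of

$$\rho\left(\Big[\sum_{e:\,j\to i}\frac{C_e^2\,r^{-2\tau_e}}{(r-c_j)^2}\Big]_{i,j}\right)=1. \tag{8}$$

*Proof.* Take $D_i=c_i$ and $W_e=C_e$ in Theorem 1. On the circle $|\lambda|=t>\max_ic_i$, every entry of $\Gamma(\lambda)$ is largest at $\lambda=t$. The matrix $\Gamma(t)$ is irreducible and every class lies on a cycle. Its Perron root therefore decreases strictly from $\infty$ to $0$. ∎

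In agent form, DTAC-ADDOPT [1] is

$$\begin{aligned}
\mathbf x_{k+1}&=(\mathcal C\mathbf x)_k-\alpha\mathbf g_k, & \mathbf y_{k+1}&=(\mathcal C\mathbf y)_k,\\
\mathbf z_{k+1}&=\mathbf x_{k+1}/\mathbf y_{k+1}, & \mathbf g_{k+1}&=(\mathcal C\mathbf g)_k+\nabla f(\mathbf z_{k+1})-\nabla f(\mathbf z_k).
\end{aligned} \tag{9}$$

It starts from $\mathbf y_0=\mathbf 1$, $\mathbf z_0=\mathbf x_0$, $\mathbf g_0=\nabla f(\mathbf z_0)$ and empty links. Let the cost of agent $(i,a)$ be quadratic, with Hessian $H_i\succ0$ and an arbitrary linear term.

Let $\varpi$ be the Perron probability vector of the delay-free base matrix, and put

$$\tau_{\rm av}=\sum_eC_e\varpi_{j(e)}\tau_e.$$

The weights $\mathbf y_k$ are constant on each class and converge geometrically [5]. Their limit is proportional to $\varpi$. Counting the weight in transit gives $y_i=n\varpi_i/(1+\tau_{\rm av})$. With these limiting weights, the state $(\mathbf x,\alpha\mathbf g)$ obeys (3) with

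$$\widehat H_i=\frac{\alpha(1+\tau_{\rm av})}{n\varpi_i}H_i,\quad
D_i=\begin{pmatrix}c_iI&-I\\(c_i-1)\widehat H_i&c_iI-\widehat H_i\end{pmatrix},\quad
W_e=C_e\begin{pmatrix}I&0\\\widehat H_{i(e)}&I\end{pmatrix}. \tag{10}$$

The states $\mathbf x^{(i,a)}=y_i\mathbf v$, $\mathbf g=0$ are fixed, so $1$ is a collective eigenvalue of multiplicity at least $m$. Let $\rho_c$ be the largest modulus of a collective eigenvalue after $m$ copies of $1$ are removed.

**Corollary 2.** Let Assumption 1 hold, let the costs be as above, and compute $r$ from (5) and (10). With probability tending to one:

1. If $\max\{\rho_c,r\}<1$, all estimates in (9) converge linearly to the minimizer of (1), for all linear terms and all $\mathbf x_0$.
2. If $\max\{\rho_c,r\}>1$, then (9) is unstable. At every sufficiently late time, there are arbitrarily small perturbations of the augmented state that grow exponentially.

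The sign of $r-1$ is the same as for the delay-free algorithm with step size $\alpha(1+\tau_{\rm av})$.

*Proof.* The $W_e$ are invertible, so Theorem 1 applies. The iteration is linear in $(\mathbf x,\mathbf g)$, and its augmented matrices converge geometrically to (4).

In case 1, the powers of (4) converge geometrically to a projection onto the fixed states. By the discrete Grönwall inequality the state is bounded. It therefore converges linearly to a fixed state, so all estimates tend to one vector $\mathbf v$. The sum of the trackers, including those in transit, always equals the sum of the current gradients. Hence $\nabla F(\mathbf v)=0$.

In case 2, decompose a state as $u+v$, where $u$ belongs to the eigenvalues of (4) of largest modulus and $v$ to the others. In adapted norms, the cone $|v|\le|u|$ is invariant under all sufficiently late steps, and each such step multiplies $|u|$ by at least a fixed factor greater than $1$.

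The last statement follows from Theorem 2 and (10). ∎

## 4. Convergence and Proof of Theorem 1

We prove a statement about arbitrary matrices $M_0,\dots,M_d\in\mathbb C^{q\times q}$ in (4). Put

$$R(\lambda)=(\lambda I-M_0)^{-1},\qquad K_e(\lambda)=R(\lambda)M_e.$$

A *word* $w$ is a possibly empty sequence of letters from $\{1,\dots,d\}$. We write $K_w$ and $\pi_w$ for the corresponding products. Define $s$, $s_\infty$ and $r$ by (5) and (6), with $K_w$ in place of $F_w$ and $\rho(M_0)$ in place of $\rho_D$. Thus $s=\rho(\sum_eK_e\otimes\overline{K_e})$.

**Theorem 3.** Suppose that $r=\rho(M_0)$, or that $s_\infty(\lambda)<1$ for all $|\lambda|=r$. Then the conclusions of Theorem 1 hold for the restriction $A$ of (4) to $\mathbb C^q\otimes\mathbf 1^\perp$.

This implies Theorem 1. For the matrices of Section 2.2, $M_eR$ maps into the sum of the slots numbered $0$. On that sum it acts as $F_e$ from class $j(e)$ to class $i(e)$, and it annihilates the other classes. Since $K_e=R(M_eR)R^{-1}$, the two definitions of $s$ and $s_\infty$ agree. Lemma 1 then supplies the hypothesis.

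We use two published results. Let $\mathsf u_1,\dots,\mathsf u_d$ be the generators of the free group, acting in its regular representation.

**(F1)** [15] If a scalar function $f$ is supported on reduced words of length $\ell$, then $\|\sum_wf(w)\mathsf u_w\|\le(\ell+1)\|f\|_2$.

**(F2)** [14, Section 3] For every fixed noncommutative polynomial $\mathcal P$ with matrix coefficients and every $\varepsilon>0$,

$$\mathbb P\Big(\big\|\mathcal P(P_1,\dots,P_d)|_{\mathbf 1^\perp}\big\|\ge\|\mathcal P(\mathsf u_1,\dots,\mathsf u_d)\|+\varepsilon\Big)=O(1/N).$$

(The result is stated there for self-adjoint polynomials; apply it to $\mathcal P^*\mathcal P$.)

The plan for the lower bound is as follows. If $\rho(A)\le r-\varepsilon$, then $\operatorname{Tr}A^k$ is far smaller than $r^k$ when $k$ is a large multiple of $\log N$. We show that rewiring three links changes this trace too much for it to be so small with appreciable probability.

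### Step-I: The coefficients of the powers

For noncommuting variables $X_e$, define $Q_{k,w}$ by

$$\Big(M_0+\sum_eM_e\otimes X_e\Big)^k=\sum_wQ_{k,w}\otimes X_w,$$

and put $\beta_k(e,w)=\operatorname{tr}(M_eQ_{k-1,w})$. Expanding the resolvent gives

$$\sum_{k\ge0}\lambda^{-k-1}Q_{k,w}=K_w(\lambda)R(\lambda). \tag{11}$$

**Lemma 2.**

(a) For every $t>r$, $\sum_w\|Q_{k,w}\|^2=O(t^{2k})$.

(b) If $r>\rho(M_0)$ and $s_\infty<1$ on $|\lambda|=r$, then $\max_w\|Q_{k,w}\|=O(r_1^k)$ for some $r_1<r$.

(c) If $r>\rho(M_0)$, every run of $q^2$ sufficiently large consecutive integers contains a $k$ with $\sum_{e,w}|\beta_k(e,w)|^2=\Omega(r^{2k}/k^2)$.

*Proof.* (a) On $|\lambda|=t$ we have $s<1$, so $(I-\sum_eK_e\otimes\overline{K_e})^{-1}=\sum_wK_w\otimes\overline{K_w}$ is continuous there. Hence $\sum_w\|K_w\|^2$ is bounded on this circle. Apply Parseval's identity to (11).

(b) At each point of $|\lambda|=r$ there is an $\ell$ with $\max_{|w|=\ell}\|K_w\|<1$. This inequality persists in a neighborhood, on which all $K_w$ are then uniformly bounded. By compactness they are uniformly bounded on a circle of radius $r_1\in(\rho(M_0),r)$. Apply Cauchy's estimate to (11).

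(c) Choose $\lambda_0$ with $|\lambda_0|=r$ and $s(\lambda_0)=1$. Let $\omega$ be a unimodular eigenvalue of $\sum_eK_e\otimes\overline{K_e}$ at $\lambda_0$. Put

$$X_e=\overline{K_e(\lambda_0)}/\omega,\qquad Y(\zeta)=M_0\otimes I+\zeta\sum_eM_e\otimes X_e.$$

Then $\lambda_0$ is an eigenvalue of $Y(1)$. Integrating the derivative of $\operatorname{Tr}Y(\zeta)^k$ over $[0,1]$ gives

$$\operatorname{Tr}Y(1)^k-q\operatorname{tr}M_0^k=\sum_{e,w}\frac{k}{|w|+1}\,\beta_k(e,w)\operatorname{tr}(X_eX_w).$$

We have $\sum_{|w|=\ell}|\operatorname{tr}X_w|^2=\operatorname{Tr}(\sum_eX_e\otimes\overline{X_e})^\ell\le q^2$. By Cauchy–Schwarz, the right side of the display is $O\big(k(\sum_{e,w}|\beta_k(e,w)|^2)^{1/2}\big)$.

On the left side, $\operatorname{tr}M_0^k=o(r^k)$. The term $\operatorname{Tr}Y(1)^k$ is a power sum over at most $q^2$ distinct eigenvalues, one of which is $\lambda_0$. Inverting a Vandermonde matrix shows that its modulus is $\Omega(r^k)$ for some $k$ in every run of $q^2$ consecutive integers. ∎

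### Step-II: The upper bound

Fix $t>r$ and $t_0\in(r,t)$. From now on, implied constants may depend on $t$, $t_0$ and the coefficients, but not on $k$ or $N$. The exponents of $N$ will not depend on $t$, which is what allows $k$ to be an arbitrarily large multiple of $\log N$.

Apply (F1) entrywise, together with Lemma 2(a) at a radius between $r$ and $t_0$. This gives a fixed $\ell$ with

$$\Big\|\Big(M_0+\sum_eM_e\otimes\mathsf u_e\Big)^\ell\Big\|<t_0^\ell .$$

Let $A(\zeta)$ be $A$ with $M_1,\dots,M_d$ multiplied by $\zeta$. Near $\zeta=1$ we have $\|A(\zeta)^\ell-A^\ell\|=O(|\zeta-1|)$. By (F2), there is therefore a fixed $\eta>0$ such that the event

$$\mathcal G=\{\|A(\zeta)^\ell\|\le t_0^\ell\ \text{ for all }|\zeta-1|\le\eta\}$$

has probability $1-O(1/N)$. On $\mathcal G$ we have $\|A(\zeta)^k\|=O(t_0^k)$ for all $k$. This proves the upper bounds in Theorem 3.

### Step-III: The entries of the powers

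Extend operators on $\mathbb C^q\otimes\mathbf 1^\perp$ by zero to the whole space, so that $A^0$ is the orthogonal projection. View them as $N\times N$ arrays of $q\times q$ blocks. All block row sums and column sums vanish, and

$$(A^j)_{xy}=\sum_wQ_{j,w}\big(\mathbb 1\{x=\pi_w(y)\}-1/N\big). \tag{12}$$

For a fixed nonempty word $w$ and any $x$,

$$\mathbb P(\pi_w(x)=x)=O(1/N). \tag{13}$$

To see this, expose the trajectory of $x$ letter by letter. Until it first revisits a point, each step is uniform among at least $N-|w|$ values.

On $\mathcal G$ and for $|\lambda|=t$, the resolvent $G=\sum_j\lambda^{-j-1}A^j$ has norm $O(1)$ and satisfies

$$G_{xy}=(\delta_{xy}-1/N)R+\sum_eK_e\,G_{\pi_e^{-1}(x),y}. \tag{14}$$

Write $\mathbb E_{\mathcal G}[\,\cdot\,]=\mathbb E[\mathbb 1_{\mathcal G}\,\cdot\,]$.

**Lemma 3.** Let $a,b$ be uniform labels, independent of each other and of the permutations. Uniformly in $|\lambda|=t$,

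$$\mathbb E_{\mathcal G}\|G_{ab}\|^2=O(1/N),\qquad \mathbb E_{\mathcal G}\|G_{a,\pi_e(a)}\|^2=O(1/N).$$

The same bounds hold for the resolvent of $A(\zeta)$, uniformly in $|\zeta-1|\le\eta$.

We call these *generic entries* and *return entries*.

*Proof.* The first bound follows from $\|G\|_F^2\le qN\|G\|^2$.

For the second, replace $\pi_e$ by $\pi_e'=\pi_e\circ(a\,b)$, and mark the resulting quantities by primes. The triples $(\pi,a,b)$ and $(\pi',a,b)$ have the same law. Events of probability $O(1/N)$ contribute $O(1/N)$, so we may assume that both tuples lie in $\mathcal G$. With $a^+=\pi_e(a)$ and $b^+=\pi_e(b)$, the resolvent identity reads

$$G'_{xy}-G_{xy}=-(G_{xa^+}-G_{xb^+})\,M_e\,(G'_{ay}-G'_{by}). \tag{15}$$

Taking $(x,y)=(a,a^+)$ gives

$$\|G_{aa^+}\|\le O\big(\|G'_{aa^+}\|+\|G_{ab^+}\|\big)+\|M_e\|\,\|G'_{ba^+}\|\,\|G_{aa^+}\|.$$

Since $a^+=\pi'_e(b)$, the entries $G'_{aa^+}$ and $G_{ab^+}$ are generic, and $G'_{ba^+}$ is a return entry.

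The terms with $j>\ell_1$ in the series for $G'_{ba^+}$ sum to $O((t_0/t)^{\ell_1})$. For fixed $\ell_1$, (12) and (13) show that the other terms are $O(1/N)$, except with probability $O(1/N)$. Choosing $\ell_1$ large gives $\|M_e\|\|G'_{ba^+}\|\le1/2$ outside an event of probability $O(1/N)$. The last term can then be absorbed into the left side.

The argument for $A(\zeta)$ is identical. ∎

For $k\ge2$, define scalar matrices $B^e$ and their moments by

$$B^e_{xy}=\operatorname{tr}\big(M_e(A^{k-1})_{x,\pi_e(y)}\big),\qquad \mu_p=\frac1N\sum_{e,x,y}|B^e_{xy}|^p .$$

**Lemma 4.** For $p\in\{2,4\}$,

$$\mathbb E_{\mathcal G}\Big|\mu_p-\sum_{e,w}|\beta_k(e,w)|^p\Big|=O(t^{pk}N^{-1/2}).$$

*Proof.* For block rows $u=(u_y)$ and $v=(v_y)$, put

$$Z(u,v)=\Big\|\sum_yu_y\otimes v_y\Big\|+\Big(\sum_y\|u_y\|^2\|v_y\|^2\Big)^{1/2}.$$

This is a seminorm in each argument, bounded by a constant times the product of the $\ell^2$ norms. Let $G$ and $H$ be resolvents at two points of the circle $|\lambda|=t$, either of which may be conjugated. We claim that for uniform $x$ and $e\ne f$,

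$$\mathbb E_{\mathcal G}\,Z\big(G_{\pi_e^{-1}(x),\cdot}\,,\,H_{\pi_f^{-1}(x),\cdot}\big)=O(N^{-1/2}). \tag{16}$$

First consider two independent uniform rows. The first summand of $Z$ is then bounded by finitely many generic entries of products of bounded matrices, so its mean square is $O(1/N)$. The second summand has mean square

$$N^{-2}\sum_y\Big(\sum_a\|G_{ay}\|^2\Big)\Big(\sum_b\|H_{by}\|^2\Big)=O(1/N).$$

Now make the switch of Lemma 3, and put $b^*=\pi_f^{-1}(b^+)$. The pair of rows in (16) has the law of $(G'_{a,\cdot},H'_{b^*,\cdot})$, while $a$ and $b^*$ are independent and uniform given $\pi$. When both tuples lie in $\mathcal G$, (15) shows that removing the primes changes these two rows, in $\ell^2$, by

$$O\big(\|G_{aa^+}\|+\|G_{ab^+}\|+\|H_{b^*a^+}\|+\|H_{b^*b^+}\|\big).$$

The first and last of these are return entries, because $b^+=\pi_f(b^*)$. The other two are generic. Lemma 3 now gives (16).

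Next take $\lambda_1,\dots,\lambda_p$ on the circle. Let $G^{(i)},R^{(i)},K_e^{(i)}$ be evaluated at $\lambda_i$, and conjugated for even $i$. Put

$$S=\frac1N\sum_{x,y}\bigotimes_{i=1}^pG^{(i)}_{xy}.$$

Expand each factor into the $d+1$ terms of (14), and give the first term the index $0$. The products in which all indices agree sum to

$$(1+O(1/N))\bigotimes_iR^{(i)}+\sum_e\Big(\bigotimes_iK_e^{(i)}\Big)S.$$

Every other product contains two factors with different indices. Its sum over $y$ is at most a constant times $Z$ of the corresponding rows. For $p=2$ this uses the first summand of $Z$. For $p=4$ it uses the second summand and Cauchy–Schwarz.

If both indices are nonzero, (16) applies. If they are $0$ and $e$, the vanishing row sums give $Z=O(\|G_{\pi_e^{-1}(x),x}\|+1/N)$, and Lemma 3 applies. The mixed products therefore have expected norm $O(N^{-1/2})$ on $\mathcal G$.

The inverse of $I-\sum_e\bigotimes_iK_e^{(i)}$ is $\sum_w\bigotimes_iK_w^{(i)}$. It is uniformly bounded by Hölder's inequality, since $\sum_w\|K_w\|^2=O(1)$ on the circle. Thus

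$$\mathbb E_{\mathcal G}\Big\|S-\sum_w\bigotimes_iK_w^{(i)}R^{(i)}\Big\|=O(N^{-1/2}).$$

In the $i$th factor, apply $X\mapsto\frac1{2\pi\mathrm i}\oint\lambda_i^{k-1}\operatorname{tr}(M_eX)\,d\lambda_i$, using the conjugate functional for even $i$. Then use (11) and sum over $e$. The permutation of the columns in the definition of $B^e$ does not change $\mu_p$. ∎

### Step-IV: The trace is rarely small

Let $V=\operatorname{Tr}A^k$. The notations $\widetilde O$ and $\widetilde\Omega$ hide fixed powers of $k$.

**Lemma 5.** For $k\ge2$,

$$\mathbb E_{\mathcal G}\big[\mu_1\,\mathbb 1\{|V|\le t^k/(2N)\}\big]=\widetilde O(t^k).$$

*Proof.* Choose a uniform type $e$ and a uniform ordered triple $(a,b,c)$ of distinct labels. Compose $\pi_e$ on the right with the cycle $a\to b\to c\to a$. The pair $(\pi,\pi')$ is exchangeable. Let $\chi$ be the indicator that both tuples lie in $\mathcal G$.

Put $J=\{a,b,c\}$. The difference $\Delta=A'-A$ is supported on the block rows $\pi_e(J)=\pi_e'(J)$ and the block columns $J$. Telescoping twice gives

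$$V'-V=\Lambda+\sum_{i+j=k-2}(j+1)\operatorname{Tr}(\Delta A'^i\Delta A^j),$$

where

$$\Lambda=k\operatorname{Tr}(\Delta A^{k-1})=k\big(B^e_{ab}+B^e_{bc}+B^e_{ca}-B^e_{aa}-B^e_{bb}-B^e_{cc}\big).$$

Let $h_j$ be the largest norm of a block of $A^j$ in the rows $J$ and the columns $\pi_e(J)$. On $\mathcal G$ we have $h_j=O(t^j)$. Lemma 3 and Cauchy's formula give $\mathbb E_{\mathcal G}h_j^2=O(t^{2j}/N)$. The same bounds hold for the primed quantities.

Now $|\Lambda|=O(kh_{k-1})$, and each trace in the sum is $O(h_i'h_j)$. Together with $\mathbb P(\mathcal G^c)=O(1/N)$, this yields

$$\mathbb E\big|\chi(V'-V)-\mathbb 1_{\mathcal G}\Lambda\big|=\widetilde O(t^k/N),\qquad 
\mathbb E\,\chi|V'-V|^2=\widetilde O(t^{2k}/N). \tag{17}$$

Put

$$T=\sum_{e,x}B^e_{xx}=\frac1k\,\partial_\zeta\operatorname{Tr}A(\zeta)^k\Big|_{\zeta=1}.$$

The second bound in (17) holds uniformly for $A(\zeta)$. Cauchy's formula on $|\zeta-1|=\eta$ therefore gives

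$$\mathbb E\,\chi|T'-T|^2=\widetilde O(t^{2k}/N). \tag{18}$$

Since the row sums of $B^e$ vanish, $\mathbb E[\Lambda\mid\pi]=-3kT/(d(N-1))$. For any complex function $Y$ of $\pi$ with $|Y|\le1$, exchangeability and (17) give

$$\begin{aligned}
\mathbb E\,\chi\operatorname{Re}\big[\overline{(Y'-Y)}(V'-V)\big]
&=-2\,\mathbb E\,\chi\operatorname{Re}\big[\overline Y(V'-V)\big]\\
&=\frac{6k}{d(N-1)}\,\mathbb E_{\mathcal G}\operatorname{Re}\big[\overline YT\big]+\widetilde O(t^k/N).
\end{aligned} \tag{19}$$

We apply (19) twice, using $\psi_\delta(v)=v/\max\{\delta,|v|\}$. This is the projection of $v/\delta$ onto the unit disk, so it is monotone and $(1/\delta)$-Lipschitz.

First take $Y=\psi_\delta(T)$ with $\delta=t^k$. By (17), (18) and Cauchy–Schwarz, the left side of (19) is $\widetilde O(t^k/N)$. Also $\operatorname{Re}[\overline YT]\ge|T|-t^k$. Hence $\mathbb E_{\mathcal G}|T|=\widetilde O(t^k)$, and (19) is $\widetilde O(t^k/N)$ for every admissible $Y$.

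Next take $Y=\psi_\delta(V)$ with $\delta=t^k/N$. By monotonicity, $\operatorname{Re}[\overline{(Y'-Y)}(V'-V)]$ is nonnegative. When $|V|\le\delta/2$, it is at least $|V'-V|/2-\delta$:

- If $|V'|<\delta$, this lower bound is negative.
- If $|V'|\ge\delta$, then $\operatorname{Re}[\overline{Y'}(V'-V)]\ge|V'|-|V|\ge|V'-V|-\delta$, while $|Y|\le1/2$.

Using (17) once more, we obtain

$$\mathbb E_{\mathcal G}\big[|\Lambda|\,\mathbb 1\{|V|\le\delta/2\}\big]=\widetilde O(t^k/N). \tag{20}$$

Finally, condition on $\pi\in\mathcal G$. Making $a,b,c$ independent in the formula for $\Lambda$ changes $\mathbb E[|\Lambda|\mid\pi]$ by $\widetilde O(t^k/N)$. For independent labels, the vanishing row and column sums give

$$kB^e_{ab}=\mathbb E_c\Lambda-\mathbb E_{b,c}\Lambda-\mathbb E_{a,c}\Lambda+\mathbb E_{a,b,c}\Lambda,$$

where the subscripts show which labels are averaged. Thus

$$\frac{k\mu_1}{dN}\le4\,\mathbb E[|\Lambda|\mid\pi]+\widetilde O(t^k/N),$$

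and (20) proves the lemma. ∎

*Proof of the lower bound in Theorem 3.* We may assume $0<\varepsilon<r$.

Suppose first that $r=\rho(M_0)$. Since $\limsup_k|\operatorname{tr}M_0^k|^{1/k}=r$, we can fix $k$ with $|\operatorname{tr}M_0^k|>2q(r-\varepsilon)^k$. By (12) and (13), $\mathbb E|V/N-\operatorname{tr}M_0^k|=O(1/N)$. As $|V|\le qN\rho(A)^k$, it follows that $\rho(A)>r-\varepsilon$ with probability $1-O(1/N)$.

Now suppose that $r>\rho(M_0)$. Choose the following constants in order, with $r_1$ taken from Lemma 2(b):

$$\kappa=\frac3{\log\frac r{r-\varepsilon}},\qquad 
\theta_1=\min\Big\{\frac14,\ 2\kappa\log\frac r{r_1}\Big\},\qquad 
t=r\exp\Big(\frac{\theta_1}{12\kappa}\Big).$$

For large $N$, take $k\in[\kappa\log N,\ \kappa\log N+q^2]$ as in Lemma 2(c). Then

$$(t/r)^k=O(N^{\theta_1/12}),\qquad (r_1/r)^{2k}\le N^{-\theta_1}.$$

By Markov's inequality, with probability $1-O(N^{-1/4})$ the event $\mathcal G$ holds and both errors in Lemma 4 are at most $t^{pk}N^{-1/4}$. On this event, Lemma 2 gives

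$$\mu_2=\widetilde\Omega(t^{2k}N^{-\theta_1/6}),\qquad 
\mu_4=O(r_1^{2k}t^{2k}+t^{4k}N^{-1/4})=O(t^{4k}N^{-\theta_1}).$$

Hölder's inequality then yields

$$\mu_1\ge\mu_2^{3/2}\mu_4^{-1/2}=\widetilde\Omega(t^kN^{\theta_1/4}).$$

If $\rho(A)\le r-\varepsilon$, then

$$|V|\le qN(r-\varepsilon)^k\le qr^kN^{-2}\le t^k/(2N).$$

By Lemma 5, $\mathbb P(\rho(A)\le r-\varepsilon)=\widetilde O(N^{-\theta_1/4})+O(N^{-1/4})$. Since $k=O(\log N)$, this proves Theorem 3, and with it Theorem 1. ∎

## 5. Examples

The examples are exact computations. They use one class, with self-weight $c$ and $d\ge2$ link types. Put $\nu=(\sum_eC_e^2)^{1/2}$.

### 5.1. Delayed Consensus

Equation (8) and the equation of the collective modes become

$$(r-c)^2=\sum_eC_e^2r^{-2\tau_e},\qquad \lambda=c+\sum_eC_e\lambda^{-\tau_e}.$$

Take $d=9$ and all weights equal to $0.1$. Corollary 1 gives the following limits.

| Delays | $r$ | $\sigma_c$ | Limit of $\sigma$ |
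|---|---|---|---|
| none | $0.4$ | $0$ | $0.4$ |
| one type delayed by one step | $\approx0.457$ | $0.1$ | $\approx0.457$ |
| all types delayed by one step | $0.6$ | $0.9$ | $0.9$ |

In the last row, the disagreement modes respect the bound $\sqrt{0.4}\approx0.632$ of Theorem 2. The collective mode $-0.9$ violates the bound $\sigma\le\sigma_1^{1/(1+\overline\tau)}$ stated in [1].

### 5.2. Delayed Gradient Tracking

Let $L$ be the largest eigenvalue of the common Hessian. Here $\tau_{\rm av}=\sum_eC_e\tau_e$.

**Corollary 3.** Suppose that $\nu\le(1-c)/\sqrt2$, which holds when the link weights are equal. For (10), we have $r<1$ if

$$\alpha L(1+\tau_{\rm av})<\tfrac12(1+c-\nu)^2, \tag{21}$$

and $r>1$ if the reverse strict inequality holds.

*Proof.* By Theorem 2 it suffices to study $r_0$. From (10),

$$C_eW_e^{-1}(\lambda I-D)=\begin{pmatrix}(\lambda-c)I&I\\(1-\lambda)\widehat H&(\lambda-c)I\end{pmatrix}.$$

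Its eigenvalues are $\lambda-c\pm\sqrt{h(1-\lambda)}$, where $h$ ranges over the eigenvalues of $\widehat H$. We have $s_0(\lambda)\ge1$ exactly when one of them has modulus at most $\nu$. Hence $r_0$ is the largest modulus of a root of

$$(\lambda-\gamma)^2+h(\lambda-1)=0,\qquad |\gamma-c|\le\nu. \tag{22}$$

If $2h>(1+c-\nu)^2$, take $\gamma=c-\nu$. The polynomial is negative at $-1$, so it has a root below $-1$.

Now let $2h<(1+c-\nu)^2$. At $h=0$ all roots lie in the open unit disk. By continuity in $h$, it suffices to exclude roots on the unit circle throughout this range.

The point $1$ is not a root. Up to conjugation, any other point of the circle is $\lambda=-e^{-4\mathrm i\phi}$ with $0\le\phi<\pi/4$. For such a root, (22) gives

$$(\gamma-c)e^{\mathrm i\phi}=-X\pm\sqrt{2h\cos2\phi}+\mathrm iY,$$

where $X=\cos3\phi+c\cos\phi$ and $Y=\sin3\phi-c\sin\phi$.

If $\phi\ge\pi/12$, then $Y>(1-c)/\sqrt2\ge\nu$, which contradicts $|\gamma-c|\le\nu$.

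If $\phi\le\pi/12$, then $Y\ge(\sqrt3+1-c)\sin\phi$, and therefore

$$\frac{Y^2}{2\nu}\ge\frac{(\sqrt3+1)^2}{\sqrt2}\sin^2\phi\ge10(1-\cos\phi)\ge1+c-X.$$

The condition $|\gamma-c|\le\nu$ now forces

$$\sqrt{2h}\ge X-\sqrt{\nu^2-Y^2}\ge X-\nu+\frac{Y^2}{2\nu}\ge1+c-\nu,$$

again a contradiction. The largest eigenvalue of $\widehat H$ is $\alpha L(1+\tau_{\rm av})$, which gives (21). ∎

The nonzero collective modes are the roots of

$$\Big(\lambda-c-\sum_eC_e\lambda^{-\tau_e}\Big)^2+h(\lambda-1)=0.$$

Apart from boundary cases, this scalar equation and (21) decide which delays a large network tolerates.

For example, take the weights of Section 5.1, with one type delayed by one step. After the root $1$ is removed, the collective equation is

$$\lambda^3+(h-0.8)\lambda^2-0.19\lambda-0.01=0.$$

For $0<h<1.6$, the moduli of the lower coefficients sum to less than one, so all roots are stable. Condition (21) reads $1.1\,\alpha L<0.32$. Thus, with probability tending to one, DTAC-ADDOPT converges if $\alpha L<16/55$ and is unstable if $\alpha L>16/55$.

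## 6. Conclusions and Future Works

Under Assumptions 1 and 2, the convergence factor of a delayed linear iteration on a large random lift is determined by the base network and one second-moment condition. The stability part of that condition does not involve the delays. For DTAC-ADDOPT with one Hessian per class, delays affect stability only through the collective modes and through the factor $1+\tau_{\rm av}$ in the effective step size.

Several cases remain open. The test does not decide the boundary case $\max\{\rho_c,r\}=1$, and the threshold on $N$ depends on the base network and the delays. We do not treat global convergence for nonquadratic costs, or delays and Hessians drawn independently for every link and agent. Bidirectional links also need a new argument, because the return entries in Lemma 3 are then no longer small. Finally, we do not know whether the branching hypothesis can be removed from Theorem 3.

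## References

[1] M. Doostmohammadian, N. Kasagatta Ramesh, A. Aghasi, Delay-tolerant augmented-consensus-based distributed directed optimization, arXiv:2510.02889 (2025).

[2] C. Xi, R. Xin, U. A. Khan, ADD-OPT: Accelerated distributed directed optimization, IEEE Trans. Automat. Control 63 (2018).

[3] E. Makridis et al., Distributed optimization with gradient tracking over heterogeneous delay-prone directed networks, arXiv:2504.10964 (2025).

[4] Y. Tian, Y. Sun, G. Scutari, Achieving linear convergence in distributed asynchronous multi-agent optimization, arXiv:1803.10359 (2018).

[5] C. N. Hadjicostis, T. Charalambous, Average consensus in the presence of delays in directed graph topologies, IEEE Trans. Automat. Control 59 (2014).

[6] Q. Tian, L. Chai, J. Xu, Exact worst-case convergence rates of distributed gradient tracking methods, arXiv:2607.23601 (2026).

[7] L. M. Pecora, T. L. Carroll, Master stability functions for synchronized coupled systems, Phys. Rev. Lett. 80 (1998).

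[8] I. Neri, F. L. Metz, Linear stability analysis of large dynamical systems on random directed graphs, Phys. Rev. Research 2 (2020).

[9] S. Coste, The spectral gap of sparse random digraphs, Ann. Inst. Henri Poincaré Probab. Stat. 57 (2021).

[10] S. Coste, G. Lambert, Y. Zhu, The characteristic polynomial of sums of random permutations and regular digraphs, Int. Math. Res. Not. (2024).

[11] S. Coste, Y. Zhu, The spectral edge of sparse directed Erdős–Rényi graphs, arXiv:2609.18369 (2026).

[12] C. Bordenave, Y. Zhu, A second eigenvalue lower bound for the directed configuration model, arXiv:2611.07104 (2026).

[13] C. Bordenave, B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Ann. of Math. 190 (2019).

[14] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, R. van Handel, A new approach to strong convergence, arXiv:2405.16026 (2024).

[15] U. Haagerup, An example of a non nuclear C\*-algebra, which has the metric approximation property, Invent. Math. 50 (1979).

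[16] R. Bauerschmidt, A. Knowles, H.-T. Yau, Local semicircle law for random regular graphs, Comm. Pure Appl. Math. 70 (2017).

[17] C. Stein, Approximate Computation of Expectations, Institute of Mathematical Statistics, 1986.

[18] M. T. Jury, R. T. W. Martin, E. Shamovich, Non-commutative rational functions in the full Fock space, Trans. Amer. Math. Soc. 374 (2021).

[19] M. A. Berger, Y. Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992).

[20] A. Amit, N. Linial, Random graph coverings I: General theory and graph connectivity, Combinatorica 22 (2002).
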